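\documentclass[10pt, conference]{IEEEtran}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\tP}{\widetilde{\Pr}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Limits on Zero-Error Decoding of Large Bulks with Arbitrary Binary Codes for Unicast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a bulk of $K$ one-bit packets that is encoded and sent over an erasure channel, with a fixed success probability $0<q<1$, until the receiver knows the bulk with certainty. We show that for fixed $j\geq0$ and $K\to\infty$, every code, linear or not, finishes within $K+j$ received packets with probability at most $\exp(-2^{-j})+o(1)$. Fully random coding attains this bound and random linear coding does not. The least mean overhead lies asymptotically between $1.326$ and $1.333$ packets, while for linear codes it is $1.6066\ldots$ Both results follow from a structure theorem: when the mean number of candidate messages is bounded, any long binary code acts on the candidates like a random linear code. The same theorem proves the $1/e$ conjecture of Alon, Axenovich and Goldwasser on $d$-dimensional subcubes for sets of density $O(2^{-d})$.
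\end{abstract}

\section{Introduction}
Consider a sender that removes a \emph{bulk} of $K$ packets from its queue and transmits encoded packets over a lossy link until the receiver acknowledges the whole bulk. If any $K$ received packets sufficed for decoding, the queue could sustain every arrival rate below the success probability $q$ of the link. Over a finite field some received packets are useless. This overhead lengthens each service, and the queue saturates earlier.

Shrader and Ephremides \cite{SE} and Ravanbakhsh, Barbero and Ytrehus \cite{RBY} studied this queue under random linear coding. The latter authors pointed out the loss of capacity, and observed that for small fields and bulks it depends noticeably on how the encoded packets are chosen. This raises the question of how much of the loss is due to the code, and how much is forced by the alphabet.

\subsection{Contributions of this work}
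We treat the binary alphabet, that is, packets of one bit, with $0<q<1$ fixed and $K\to\infty$. No assumption is made on the code. Let $Y_K$ be the number of packets received when the bulk becomes uniquely decodable.

In Section~\ref{subsec:local} we prove that binary codes are \emph{locally linear}. Suppose that many packets have been received, many have been lost, and the mean number of candidate messages is bounded. Then further packets split the candidates, asymptotically, as random parity checks would under a suitable labeling (Theorem~\ref{th:local}).

In Section~\ref{subsec:dist} we deduce that for each fixed integer $j$,
\begin{equation}
\label{eq:main}
\lim_{K\to\infty}\sup_{\text{codes}}\Pr\{Y_K\leq K+j\}=
\begin{cases}
\exp(-2^{-j}), & j\geq0,\\
2^{j}/e, & j<0.
\end{cases}
\end{equation}
Section~\ref{subsec:mean} shows that the least mean overhead $E[Y_K]-K$ lies asymptotically in $[1.326,1.333]$. We do not determine this constant exactly. For linear codes we do, and it is $1.6066\ldots$ Thus every binary code for large bulks loses capacity, and every linear one loses more than is necessary.

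\subsection{Related work}
In the terminology of \cite{PPV}, our protocols are zero-error variable-length stop-feedback codes. Devassy \emph{et al.} \cite{Dev} showed that the least overhead lies between $0$ and $1.6067$. Yang and Wesel \cite{YW} improved the upper bound for short bulks and asked how the gap can be closed. For linear codes whose columns are sampled with replacement, Gross \emph{et al.} \cite{Gross} proved that the simplex code minimizes the mean number of samples.

For nonlinear codes, Das and M\'esz\'aros \cite{DM} and Alon, Sivashankar and Zhu \cite{ASZ} studied the probability that $K$ random coordinates distinguish \emph{all} $2^K$ messages at once. Its asymptotic maximum is $0.2887\ldots$, and linear codes attain it. A receiver only needs to identify the message that was sent, and by (\ref{eq:main}) this changes both the answer and the best code.

Alon, Axenovich and Goldwasser \cite{AAG} conjectured that for any subset of a large hypercube, at most a fraction $1/e+o(1)$ of the $d$-dimensional subcubes contain exactly one of its points, as $d\to\infty$. Their upper bound is about $3/4$. Chao, Xu and Zakharov \cite{CXZ} proved the analogous statement for affine subspaces and record the subcube case as open. Theorem~\ref{th:local} reduces subcubes to affine subspaces for sets of density $O(2^{-d})$.

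\subsection{Outline}
Section~\ref{sec:bg} fixes the model and collects the known facts that we use. Section~\ref{sec:nr} proves the structure theorem and applies it to the service time. Section~\ref{sec:sum} discusses what follows for the queue and what remains open.

\section{Background}
\label{sec:bg}
We start from the bulk service model of \cite{SE,RBY}.

\subsection{Notation and model description}
The service of one bulk involves the following elements.
\begin{enumerate}
\item A \emph{message}, uniform on $\{0,1\}^K$, formed by the $K$ packets of the bulk.
\item A \emph{code}, which is a sequence of functions $f_1,f_2,\ldots$ from messages to $\{-1,1\}$, known at both ends. In slot $n$ the sender transmits the value of $f_n$. The code is \emph{linear} if each $f_n$ is the parity of a subset of the packets.
\item A \emph{channel} that delivers each transmission independently with probability $q$, and otherwise erases it.
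\item A \emph{receiver} that acknowledges the bulk as soon as only one message agrees with the delivered packets. There is no other feedback.
\end{enumerate}
The service time $X_K$ is the number of slots used, and $Y_K$ is the number of deliveries in these slots. Wald's identity gives $E[Y_K]=qE[X_K]$. A saturated queue serves only full bulks, so its \emph{saturation point} is the arrival rate
\begin{equation}
\label{eq:sat}
\lambda^*=K/E[X_K]=qK/E[Y_K].
\end{equation}

\subsubsection*{Extension to the model in \cite{RBY}}
The functions $f_n$ are arbitrary here. They may be drawn at random, independently of the message and the channel. Our converse bounds are uniform over deterministic codes, and so they also cover random ones.

\subsubsection*{Arrays and lists}
An \emph{array} has $M$ rows, not necessarily distinct, and $n$ columns, with entries $\pm1$. Put the columns in uniformly random order and multiply each by an independent fair sign. We call the results the \emph{tests} $s_1,\ldots,s_n$. A row $a$ \emph{passes} $s$ if $s(a)=1$. The \emph{list} $L_m$ consists of the rows that pass $s_1,\ldots,s_m$, and the \emph{load} is $\mu=E|L_m|=M2^{-m}$.

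The first $n$ functions of a code form an array with $M=2^K$. Let $u(n,m)$ be the probability that the message is not determined by $m$ random columns of this array. Let $T_m+1$ be the slot of delivery number $m+1$. Given $T_m$, the first $m$ deliveries form a uniform $m$-subset of the first $T_m$ slots. Hence
\begin{equation}
\label{eq:mix}
\Pr\{Y_K>m\}=E[u(T_m,m)].
\end{equation}
Since $q<1$, we have $T_m-m\to\infty$ in probability as $m\to\infty$.

The receiver sees the signs for which the true message passes. In this \emph{receiver's view}, $(s_1,\ldots,s_m)$ has density $|L_m|/\mu$ with respect to the law above, and the message is uniform on $L_m$. In particular,
\begin{equation}
\label{eq:palm}
1-u(n,m)=\Pr\{|L_m|=1\}/\mu .
\end{equation}

\subsubsection*{Linear laws}
A probability law on $\{-1,1\}^A$ is \emph{symmetric} if it is invariant under $s\mapsto-s$. It is \emph{linear} if it is symmetric and uniform on a subgroup. Equivalently, the points $a\in A$ have \emph{labels} $v_a\in\F_2^k$, not necessarily distinct, and $s(a)=(-1)^{\ell(v_a)}$ for a uniformly random affine function $\ell$. The restriction of a linear law to a subset is linear, and the law on the empty set counts as linear. Distances between laws are in total variation.

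\subsection{Prior work}
\subsubsection{Random linear coding}
If the $f_n$ are independent uniform parities, then $E[Y_K]=\sum_{i=1}^K(1-2^{-i})^{-1}$. The overhead tends to
\begin{equation}
\label{eq:clin}
c_{\rm lin}=\sum_{i\geq1}\frac1{2^i-1}=1.6066\ldots
\end{equation}
Excluding the zero parity, as in \cite{RBY,Dev}, does not change the limit.

\subsubsection{Fully random coding}
If all values of all $f_n$ are independent fair signs, then
\begin{equation}
\label{eq:rand}
\Pr\{Y_K\leq m\}=(1-2^{-m})^{2^K-1}.
\end{equation}
This is the depth of a key in a random trie \cite[Sec.~6.3]{Knuth}. The overhead tends to
\begin{equation}
\label{eq:crand}
c_{\rm rand}=\sum_{j\geq0}\bigl(1-e^{-2^{-j}}\bigr)-\sum_{j\geq1}e^{-2^j}=1.3327\ldots
\end{equation}

\subsubsection{Random affine subspaces}
We need one case of the Gowers--Cauchy--Schwarz inequality \cite{Gowers}, \cite[Sec.~11.1]{TV}.
\begin{lemma}
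\label{lem:gcs}
Let $\psi:\F_2^d\to\F_2^k$ be a uniformly random affine map, $d\geq1$, and let $f:\F_2^k\to[0,1]$. Then
\[
E\prod_{y\neq0}f(\psi(y))\leq\Bigl(E\prod_{y}f(\psi(y))\Bigr)^{1-2^{-d}}.
\]
\end{lemma}

\section{New results}
\label{sec:nr}
For an arbitrary code we know the mean list size, but higher moments can be dominated by rare, very long lists. We therefore avoid counting tuples of messages, and study the messages that fail exactly one test. If these were correlated, their number would be sensitive to the tests at many different scales, and a bounded function of it would have too large a variance. Once they are known to be uncorrelated, linearity follows by algebra.

\subsection{Independent tests}
\label{subsec:iid}
A \emph{system} consists of a finite set $\Omega$, a symmetric law $\nu$ on $\{-1,1\}^\Omega$, and an integer $r$. The tests $s_1,s_2,\ldots$ are independent with law $\nu$, and we write $s^t=(s_1,\ldots,s_t)$. Let $A_t$ be the set of points that pass the first $t$ tests. Let $A_t^i$ be the set of points that fail $s_i$ and pass the other $t-1$. By symmetry, $A_t^i$ has the same law as $A_t$. Put
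\[
\mu_t=|\Omega|2^{-t},\qquad h=\lfloor r/2\rfloor,\qquad \cN_t=\bigcup_{i\leq h}A_t^i\quad(t\geq h).
\]
The load of the system is $\mu_r$.

We regard a point $a$ as the function $s\mapsto s(a)$ in $L^2(\nu)$, and put $\chi_B=\prod_{a\in B}a$. A test separates $a$ from $b$ with probability $\Delta(a,b)=(1-\ip ab)/2$.

A sequence of systems is \emph{regular} if $r\to\infty$, the loads are bounded away from zero, and the variables $|A_r|$ are uniformly integrable. Limits are taken along the sequence. Regularity will be removed in Lemma~\ref{lem:linear}.

We also use a \emph{planted} law $\tP$. Choose $x\in\Omega$ and $\kappa\in\{1,\ldots,h\}$ uniformly. Then draw the tests independently, conditioned on $x$ failing $s_\kappa$ and passing all the others. For $t\geq h$, Bayes' rule shows that $s^t$ has density
\[
\Lambda_t=|\cN_t|/(h\mu_t)
\]
with respect to the original law, and that $x$ is uniform on $\cN_t$ given $s^t$. The tests with index above $h$ are independent and identically distributed given $x$, and $\Lambda_t$ is a symmetric function of $s_{h+1},\ldots,s_t$.

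A \emph{profile} is a function $p:\{-1,1\}^\Omega\to[-1,1]$ with $p(-s)=-p(s)$. It defines a probability law $\nu_p=(1+p)\nu$. The posterior mean $p_t=\tE[x\mid s^t]$ is a profile. Under $\tP$, the test $s_{t+1}$ has conditional law $\nu_{p_t}$, and
\begin{equation}
\label{eq:step}
\Lambda_{t+1}=\Lambda_t\,(1+p_t(s_{t+1})).
\end{equation}

The first lemma says that the posterior does not concentrate on a very small ball.

\begin{lemma}
\label{lem:diffuse}
In a regular sequence, fix $H\geq0$ and put $t=r+1+H$. Under $\tP$, let $x'$ be a conditionally independent copy of $x$ given $s^t$. Then
\[
\lim_{\epsilon\to0}\ \limsup\ \tP\{\Delta(x,x')\leq\epsilon\}=0 .
\]
\end{lemma}
\begin{IEEEproof}
Relative to the original law of $s^t$, each pair $(a,b)\in\cN_t^2$ has weight $\Lambda_t/|\cN_t|^2=1/(h^2\mu_t^2\Lambda_t)$.

Discard the event $\Lambda_t<1/T$, whose planted probability is at most $1/T$. Discard also the event that $x$ or $x'$ lies in a set $A_t^i$ with more than $T$ points. Its planted probability is at most $2E[|A_t|\mathbf 1\{|A_t|>T\}]/\mu_t$. Since $A_t\subseteq A_r$, regularity makes this uniformly small for large $T$.

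What remains of the event $\Delta(x,x')\leq\epsilon$ has probability at most $T^3\mu_t^{-2}(1/h+\pi)$. Here $1/h$ accounts for pairs in the same set $A_t^i$, and $\pi$ is the original probability that some $a\in A_t^1$ and $b\in A_t^2$ have $\Delta(a,b)\leq\epsilon$.

Such a pair passes $s_3,\ldots,s_t$ and is separated by $s_1$. The set of points passing $s_3,\ldots,s_t$ has mean size $4\mu_t$ and is independent of $s_1$. So $\pi\leq4\mu_t/U+U^2\epsilon$ for every $U>0$. Let $r\to\infty$, $\epsilon\to0$, $U\to\infty$ and $T\to\infty$, in this order.
\end{IEEEproof}

Define
\[
G=\frac{\Lambda_{r+1}}{1+\Lambda_{r+1}},\qquad G^-=\frac{\Lambda_r}{1+\Lambda_r}.
\]
Let $p$ be a profile and let $1\leq R\leq r-h$. Keep $s^{r+1-R}$ fixed, draw the next $R-1$ tests independently from $\nu_p$, and set $s_{r+1}=s$. Denote the resulting mean of $G-G^-$ by $\gamma_{p,R}(s)$. Let $D_R(p)$ and $W_R(p)$ be the mean and the variance of $\gamma_{p,R}$ under $\nu_p$. These quantities depend on $s^{r+1-R}$.

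For two profiles, put
\[
d=\tfrac12\|p-p'\|_1,\qquad c=\tfrac12(1-\ip p{p'}).
\]
Then $d$ is the distance between $\nu_p$ and $\nu_{p'}$. Also $d\leq c$, because $|p-p'|\leq1-pp'$ pointwise. The next lemma relies on the fact that a test has only two outcomes.

\begin{lemma}
\label{lem:pair}
Suppose that for the same $s^{r+1-R}$ we have $D_R(p)\geq\delta$ and $D_R(p')\geq\delta$, where $\delta>0$. If $Rd\leq\delta/2$, then
\[
W_R(p)+W_R(p')\geq c\,\delta^2/2 .
\]
\end{lemma}
\begin{IEEEproof}
The values of $\Lambda_{r+1}$ for $s_{r+1}=s$ and $s_{r+1}=-s$ average to $\Lambda_r$. Since $y/(1+y)$ is concave, $\gamma_{p,R}(s)+\gamma_{p,R}(-s)\leq0$. Moreover $|\gamma_{p,R}-\gamma_{p',R}|\leq2Rd\leq\delta$. Hence, for every $s$,
\[
[\gamma_{p,R}(s)-D_R(p)]+[\gamma_{p',R}(-s)-D_R(p')]\leq-\delta .
\]
The squares of the two brackets therefore sum to at least $\delta^2/2$. Integrate this against $\frac12(1+p)(1-p')\nu$. That measure has mass $c$. It is dominated by $\nu_p$, and also by $(1-p')\nu$, which is the image of $\nu_{p'}$ under $s\mapsto-s$.
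\end{IEEEproof}

In the following proof, the use of extra tests to stabilize the posterior mean is the pinning method of \cite{Mont}. The idea that predictable increments force a likelihood ratio to fluctuate is in the spirit of \cite{EL}.

\begin{lemma}
\label{lem:decor}
In a regular sequence,
\[
h^{-2}\sum_{a,b\in\cN_r}|\ip ab|\to0\quad\text{in probability.}
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: reduction to a drift.} Use (\ref{eq:step}) and average over $s$ and $-s$. With $\Lambda=\Lambda_r$ and $p=p_r$, this gives
\begin{align*}
\tE[G-G^-\mid s^r]&=\int\frac{\Lambda p^2\,d\nu}{(1+\Lambda)((1+\Lambda)^2-\Lambda^2p^2)}\\
&\geq\frac{\Lambda\|p\|_2^2}{(1+\Lambda)^3}.
\end{align*}
We will show that $\tE[G-G^-]\to0$. It then follows that $E[\Lambda^2\|p\|_2^2/(1+\Lambda)^3]\to0$. Since $E\Lambda=1$, we obtain
\[
h^{-2}\sum_{a,b\in\cN_r}\ip ab=\mu_r^2\Lambda^2\|p\|_2^2\to0
\]
in probability. If $\ip ab=-y<0$, then for all $i,k$,
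\[
\Pr\{a\in A_r^i,\ b\in A_r^k\}\leq4^{1-r}(1-y)^{r-2}.
\]
So the negative terms of the normalized sum have expected total size at most $4\mu_r^2/(r-2)$, and the lemma follows.

Suppose, for a contradiction, that $\tE[G-G^-]\geq3\delta>0$ along a subsequence.

\emph{Step 2: a stable profile.} Put $\theta(t)=\tE\|p_t\|_2^2\leq1$. Since $p_t$ is a martingale,
\[
\tE\|p_{t'}-p_t\|_2^2=\theta(t')-\theta(t)\qquad(t'\geq t\geq h).
\]
Pass to a subsequence on which $\theta(r+1+H)\to\theta_H$ for every $H\geq0$. The numbers $\theta_H$ increase to a limit $\theta_\infty$. Choose $t^*$ with $t^*-r\to\infty$ so slowly that $\theta(t^*)\to\theta_\infty$, and put $p^*=p_{t^*}$. By monotonicity, $\theta(t^*-J)\to\theta_\infty$ for each fixed $J$.

We claim that for each fixed $J$ and all large $r$,
\begin{gather}
\sum_{R\leq J}\tE\,W_R(p^*)\leq1,\label{eq:bessel}\\
\tP\{D_R(p^*)\geq\delta\text{ for all }R\leq J\}\geq\delta/2.\label{eq:good}
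\end{gather}
Hide the $J$ tests $s_{r+2-J},\ldots,s_{r+1}$, and let $p^\circ$ be the posterior mean given the other tests up to $t^*$. Now reveal the hidden tests one at a time. Each has conditional law $\nu_p$, where $p$ is the current posterior mean. By exchangeability, each of these means, and also the final mean $p^*$, satisfies
\[
\tE\|p-p^\circ\|_2^2\leq\theta(t^*)-\theta(t^*-J)\to0 .
\]
So the joint law of the tests is within $o(1)$ of an ideal law, in which the hidden tests are independent draws from $\nu_{p^\circ}$ given the other tests.

Under the ideal law, the symmetry of $G$ shows that $W_J(p^\circ),\ldots,W_1(p^\circ)$ are the conditional variances of the increments of the Doob martingale of $G$. Their expected sum is at most $1/4$, since $0\leq G\leq1$. Also, $D_J(p^\circ),\ldots,D_1(p^\circ)$ is a martingale that is bounded by $1$ and has mean at least $3\delta-o(1)$. Stopping it when it first falls below $2\delta$ shows that, with probability at least $\delta-o(1)$, it never does so.

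Finally, $D_R$ and $W_R$ are bounded, and they are Lipschitz in $p$ for the $L^1$ norm with a constant depending only on $J$. We may thus replace $p^\circ$ by $p^*$, which proves (\ref{eq:bessel}) and (\ref{eq:good}).

\emph{Step 3: the variance at one scale.} Fix $0<\epsilon\leq\delta/8$. For $H\geq0$, continue the planted experiment twice, independently, from the same $s^{r+1+H}$. This produces points $x,x'$ and two copies $p^*,p'$ of the stable profile. Let $d$ and $c$ refer to these two profiles.

We have $\tE\|p^*-p'\|_2^2\to2(\theta_\infty-\theta_H)$. So we can fix $H$ such that $\tP\{d>\epsilon\}\leq\delta^2/16$ for large $r$.

Next, $c$ is the conditional mean of $\Delta(x,x')$ given both test sequences up to $t^*$. By Markov's inequality,
\[
\tP\{c\leq\epsilon'\}\leq2\,\tP\{\Delta(x,x')\leq2\epsilon'\}.
\]
By Lemma~\ref{lem:diffuse}, we can fix $0<\epsilon'<\epsilon$ such that this is at most $\delta^2/16$ for large $r$. Neither $H$ nor $\epsilon'$ depends on $J$.

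Let $J\geq\delta/(2\epsilon')$. By conditional independence and Jensen's inequality, both copies satisfy the event in (\ref{eq:good}) with probability at least $\delta^2/4$. With probability at least $\delta^2/8$, we have in addition $d\leq\epsilon$ and $c>\epsilon'$.

On this event put $c'=\min(c,\epsilon)$, so that $c'\geq d$ and $c'>\epsilon'$. Lemma~\ref{lem:pair} applies to every integer $R$ with $\delta/(4c')<R\leq\delta/(2c')$. There are at least $\delta/(8c')$ such integers. The sum of $W_R(p^*)+W_R(p')$ over them is therefore at least $\delta^3/16$. Taking expectations, we get for large $r$
\begin{equation}
\label{eq:scale}
\sum_{\delta/(4\epsilon)<R\leq\delta/(2\epsilon')}\tE\,W_R(p^*)\geq\frac{\delta^5}{256}.
\end{equation}

\emph{Step 4: many scales.} Start with $\epsilon=\delta/8$, and repeat Step~3 with $\epsilon'/2$ as the next value of $\epsilon$. The ranges of $R$ in (\ref{eq:scale}) are disjoint. Take more than $256/\delta^5$ of them, then choose $J$ beyond the last, and then take $r$ large. This contradicts (\ref{eq:bessel}).
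\end{IEEEproof}

\begin{lemma}
\label{lem:linear}
In any sequence of systems with $r\to\infty$ and bounded load, the distance from the restriction of $\nu$ to $A_r$ to the nearest linear law tends to zero in probability.
\end{lemma}
\begin{IEEEproof}
Assume first that the sequence is regular. For $A\subseteq\Omega$, define the \emph{defect}
\[
\mathrm{def}(A)=\sum_{a\in A}\ \sum_{B\subseteq A\setminus\{a\}}\nu(B,a)\,|\ip{\chi_B}a| ,
\]
where $\nu(B,a)$ is the probability that all of $B$ passes a test and $a$ fails it. Then $\mathrm{def}(A_{r-1})=E[\Xi_r\mid s^{r-1}]$, where
\[
\Xi_i=\sum_{B\subseteq A_r}\ \sum_{a\in A_r^i}|\ip{\chi_B}a| .
\]
For any unit vector $\chi$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_{a\in\cN_r}|\ip\chi a|\Bigr)^2\leq\sum_{a,b\in\cN_r}|\ip ab| .
\]
Since $2^{|A_r|}$ is bounded in probability, Lemma~\ref{lem:decor} gives $h^{-1}\sum_{i\leq h}\Xi_i\to0$ in probability. The $\Xi_i$, $i\leq r$, are identically distributed, so
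\[
E\min(\Xi_r,1)\leq E\min\Bigl(h^{-1}\sum_{i\leq h}\Xi_i,\,1\Bigr)\to0 .
\]
On the event $|A_{r-1}|\leq T$ we have $\Xi_r\leq T2^T$, and $|A_{r-1}|$ is bounded in probability. Hence $\mathrm{def}(A_{r-1})\to0$ in probability.

Now $A_r\subseteq A_{r-1}$, and the defect is continuous on the compact set of symmetric laws on at most $T$ points. It therefore suffices to show that a symmetric law with zero defect is linear. Let $P$ be a maximal set of points on which the law is uniform, and let $a\notin P$. Some $B\subseteq P$ has $\ip{\chi_B}a\neq0$. For a minimal such $B$, Fourier expansion gives
\[
0=\nu(B,a)=2^{-|B|-1}(1-\ip{\chi_B}a).
\]
Thus $a=\chi_B$ almost surely. The law is then the image of the uniform law on $\{-1,1\}^P$ under a homomorphism, and so it is linear.

It remains to remove regularity. Call a set \emph{bad} if the restriction of $\nu$ to it is farther than $\eta$ from every linear law. Suppose that the loads are at most $\mu_0$ and that $\Pr\{A_r\text{ is bad}\}\geq\eta$ along a subsequence. We may assume that $|A_r|$ converges in law to a variable $N$, and then $E[N]\leq\mu_0$. Choose $\Theta\geq0$ with $\Theta(k)/k\to\infty$ and $E\,\Theta(N)<1$. Put $\mu_1=8\mu_0/\eta$.

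Fix $j$ and condition on $s^{r-j}$. This leaves a system on $A_{r-j}$ with $j$ tests. With probability at least $\eta/2$, the conditional probability that $A_r$ is bad is at least $\eta/2$. For large $r$, Markov's inequality shows that each of the conditions
\begin{gather*}
|A_{r-j}|\leq2^j\mu_1,\\
E\bigl[\Theta(|A_r|)\mathbf 1\{|A_r|\leq2^j\mu_1\}\bigm| s^{r-j}\bigr]\leq8/\eta
\end{gather*}
fails with probability at most $\eta/8$. So some value of $s^{r-j}$ has all three properties, and the indicator is then identically one.

For each $j$ we have found a system with $j$ tests in which $E\,\Theta(|A_j|)\leq8/\eta$ and $A_j$ is bad with probability at least $\eta/2$. Its load is at least $\eta/2$, because bad sets are nonempty. These systems form a regular sequence, which contradicts the first part.
\end{IEEEproof}

\subsection{Arbitrary binary codes}
\label{subsec:local}
We now return to arrays. The passage to sampling with replacement is by conditioning, as in \cite{ASZ}.

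\begin{theorem}
\label{th:local}
For all $\mu_0,\eta>0$ and $J\geq1$ there is an $n_0$ with the following property. Take any array and any $m$ with $m\geq n_0$, $n-m\geq n_0$ and $M\leq\mu_02^m$. With probability at least $1-\eta$ over $s_1,\ldots,s_m$, the conditional law of the next $J$ tests, restricted to $L_m$, is within $\eta$ of the law of $J$ independent draws from a linear law on $L_m$.
\end{theorem}
\begin{IEEEproof}
Put $\eta'=\eta/(4J)$. By Lemma~\ref{lem:linear} there is an $r$ such that, in every system with $r$ tests and load at most $\mu_0/\eta'$, the restriction of $\nu$ to $A_r$ is within $\eta'$ of a linear law with probability at least $1-\eta'$. We may assume $\eta<1$, and we take $n_0\geq(r+J)^2/\eta'$.

Condition on the first $m-r$ tests, and let $\nu$ be the law of the next test on $\Omega=L_{m-r}$. The load $|\Omega|2^{-r}$ exceeds $\mu_0/\eta'$ with probability at most $\eta'$. Given its predecessors, each of the next $r+J$ tests has a law within $(r+J)/(n-m)$ of $\nu$.

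So, with probability at least $1-3\eta'$, the restriction of $\nu$ to $L_m$ is within $\eta'$ of a linear law. The following $J$ tests are then within $(J+1)\eta'$ of independent draws from that law.
\end{IEEEproof}

\subsection{The distribution of the service time}
\label{subsec:dist}
Let $\varphi(\mu)=\mu e^{-\mu}$ for $\mu\leq1$, and $\varphi(\mu)=1/e$ for $\mu>1$. This function is concave. The second part of the next lemma is a version, for a given load, of the bound for affine subspaces in \cite{CXZ}. We include a short proof.

\begin{lemma}
\label{lem:affine}
Take a linear law on $N$ points, and let $N_j$ be the number of points that pass $j$ independent tests. Then
\begin{equation}
\label{eq:laplace}
E(1-y)^{N_1}\geq(1-y/2)^N\qquad(0\leq y\leq1).
\end{equation}
Moreover, $\Pr\{N_j=1\}\leq\varphi(N2^{-j})+\epsilon_j$, where $\epsilon_j$ depends only on $j$ and tends to zero.
\end{lemma}
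\begin{IEEEproof}
Expanding $\prod_a(1-y/2-ys(a)/2)$, as in the MacWilliams identity, gives
\[
E(1-y)^{N_1}=\sum_B(1-y/2)^{N-|B|}(-y/2)^{|B|}E\chi_B .
\]
Here $E\chi_B\in\{0,1\}$, and it vanishes when $|B|$ is odd. This proves (\ref{eq:laplace}). Iterating it gives
\[
\Pr\{N_j=0\}\geq(1-2^{-j})^N\geq e^{-N2^{-j}}-2^{-j}.
\]

Let $C\subseteq\F_2^k$ be the set of labels, padded with zeros so that $k\geq2j$. Put $d=k-j$ and $Q=2^d$. If $N_j=1$, then the common zero set of the $j$ affine functions contains exactly one point of $C$. Outside an event of probability $2^{-j}$, this zero set is a uniform affine subspace of dimension $d$. Likewise, outside an event of probability $2^{-j}$, the map $\psi$ of Lemma~\ref{lem:gcs} is injective and its image is such a subspace. With an error of at most $2^{1-j}$ we may thus count the points of $\psi^{-1}(C)$.

Write $\Pr\{\psi^{-1}(C)=\emptyset\}=z^Q$ and $w=z^{Q-1}$. Translation invariance and Lemma~\ref{lem:gcs}, with $f=1-\mathbf 1_C$, give
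\[
\Pr\{|\psi^{-1}(C)|=1\}\leq Q(z^{Q-1}-z^Q)\leq\frac Q{Q-1}\,w\ln\frac1w .
\]
Also $w\geq z^Q\geq e^{-N2^{-j}}-3\cdot2^{-j}$ and $Q\geq2^j$. The function $v\mapsto\max_{v\leq w\leq1}w\ln(1/w)$ is uniformly continuous on $[0,1]$, and its value at $e^{-\mu}$ is $\varphi(\mu)$. The claim follows.
\end{IEEEproof}

\begin{theorem}
\label{th:one}
Fix $\mu_0$. As $m\to\infty$ and $n-m\to\infty$,
\[
\Pr\{|L_m|=1\}\leq\varphi(\mu)+o(1),
\]
uniformly over all arrays with load $\mu\leq\mu_0$.
\end{theorem}
\begin{IEEEproof}
Fix $j$. Apply Theorem~\ref{th:local} to $L_{m-j}$, with $J=j$ and load bound $2^j\mu_0$. By Lemma~\ref{lem:affine} and Jensen's inequality,
\begin{align*}
\Pr\{|L_m|=1\}&\leq E\,\varphi(2^{-j}|L_{m-j}|)+\epsilon_j+o(1)\\
&\leq\varphi(\mu)+\epsilon_j+o(1).
\end{align*}
Now let $j\to\infty$.
\end{IEEEproof}

\begin{corollary}
\label{cor:service}
Equation (\ref{eq:main}) holds for every fixed $0<q<1$ and every fixed integer $j$. Fully random coding attains it for all $j\geq0$ at once.
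\end{corollary}
\begin{IEEEproof}
Put $m=K+j$, so that $\mu=2^{-j}$. By (\ref{eq:mix}), (\ref{eq:palm}) and Theorem~\ref{th:one},
\[
\Pr\{Y_K\leq m\}\leq2^j\varphi(2^{-j})+o(1).
\]
For $j\geq0$ this is attained by (\ref{eq:rand}). For $j<0$, give $2^m$ of the messages independent random sequences, and let all the others share one further random sequence during the first $K^2$ slots. Delivery number $m$ occurs within these slots with probability tending to one. The message is one of the favored ones with probability $2^j$, and it is then determined with probability tending to $1/e$.
\end{IEEEproof}

\begin{corollary}
\label{cor:cube}
Fix $\mu_0$, and let $d\to\infty$ and $n-d\to\infty$. If $C\subseteq\{-1,1\}^n$ has density at most $\mu_02^{-d}$, then the fraction of $d$-dimensional subcubes that contain exactly one point of $C$ is at most $1/e+o(1)$.
\end{corollary}
\begin{IEEEproof}
Use the points of $C$ as rows and put $m=n-d$. Then $L_m$ is the intersection of $C$ with a uniform $d$-dimensional subcube, and $\mu\leq\mu_0$.
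\end{IEEEproof}

A random set of density $2^{-d}$ shows that the constant $1/e$ is best possible \cite{AAG}.

\subsection{The mean overhead}
\label{subsec:mean}
Summing (\ref{eq:main}) over $j$ gives only a weak bound on the mean, because the codes that are best for $j<0$ postpone many messages. We use Theorem~\ref{th:local} directly.

For a point $a$ in a set $A$, let $\tau(a)$ be the number of tests needed to separate $a$ from every other point of $A$. Put $\alpha=0.342$, let $\gamma$ be Euler's constant, and define
\[
c_0=(\gamma+\alpha)/\ln2=1.3261\ldots
\]

\begin{lemma}
\label{lem:depth}
For independent tests from a linear law on $N\geq1$ points,
\[
\frac1N\sum_aE\,\tau(a)\geq\log_2N+c_0-\frac2N .
\]
\end{lemma}
\begin{IEEEproof}
We may assume that the labels are distinct, since otherwise the left side is infinite. With $H_k$ the harmonic number, put
\[
F(k)=kH_k-k=\int_0^1\frac{(1-y)^k-1+ky}{y^2}\,dy .
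\]
Let $\beta=4\ln2-2-2\alpha=0.0885\ldots$, and define
\[
g(k)=F(k)+(1+\alpha)k-1+b(k),
\]
where $b(0)=1$, $b(1)=-\alpha$, $b(2)=\beta$, and $b(k)=0$ for $k\geq3$. Then $g(0)=g(1)=0$. We claim that
\begin{equation}
\label{eq:bellman}
g(N)\leq N\ln2+2E\,g(N_1)\qquad(N\geq2).
\end{equation}
Put $I_N=\int_{1/2}^1(1-y)^Ny^{-2}dy$. By (\ref{eq:laplace}) and a change of variable,
\[
2E\,F(N_1)\geq F(N)-N\ln2+1-I_N .
\]
So (\ref{eq:bellman}) follows if $2E\,b(N_1)\geq I_N+b(N)$.

The law is uniform on a symmetric subgroup $S$ with $|S|\leq2^N$. Suppose that $t\leq N$ elements of $S$ have exactly one entry $-1$. Their pairwise products have exactly two such entries. By symmetry,
\[
E\,b(N_1)\geq\frac{P(t)}{|S|},\qquad P(t)=1-\alpha t+\beta\binom t2 .
\]
The minimum of $P$ over the integers is $P(4)>0.16$, and $P(t)>0.23$ for $t\leq3$. There are three cases.
\begin{itemize}
\item If $N\geq4$, then $2^{N-1}I_N\leq8I_4=67/3-32\ln2<0.16$.
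\item If $N=3$, then $4I_3=17/2-12\ln2<0.23$.
\item If $N=2$, then $S$ is the whole group and $I_2=3/2-2\ln2$. The required inequality is an equality, by the choice of $\beta$.
\end{itemize}
This proves (\ref{eq:bellman}).

Let $Z(A)=\ln2\sum_aE\,\tau(a)-g(|A|)$, which is finite and vanishes for $|A|\leq1$. Let $A^+$ be the part of $A$ that passes the first test. For $|A|\geq2$, conditioning on this test and using (\ref{eq:bellman}) gives $Z(A)\geq2E\,Z(A^+)$. By induction on $|A|$, the right side is at least $2\Pr\{A^+=A\}Z(A)$. Since $\Pr\{A^+=A\}\leq1/4$, we get $Z(A)\geq0$. The lemma follows from $H_N\geq\ln N+\gamma$ and $1+\alpha<2\ln2$.
\end{IEEEproof}

\begin{theorem}
\label{th:mean}
Fix $0<q<1$. As $K\to\infty$,
\[
c_0-o(1)\leq\inf_{\text{codes}}E[Y_K]-K\leq c_{\rm rand}+o(1).
\]
If the infimum is taken over linear codes, the overhead tends to $c_{\rm lin}$.
\end{theorem}
\begin{IEEEproof}
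The upper bounds are (\ref{eq:crand}) and (\ref{eq:clin}). For the lower bounds, write $c=c_0$ for now. Fix $j\geq1$, and put $m_0=K-j$ and $T=2^{j+5}$.

There are finitely many linear laws on $N\leq T$ points. By Lemma~\ref{lem:depth} and monotone convergence, we can fix $J\geq j+5$ such that each of them satisfies
\begin{equation}
\label{eq:trunc}
\frac1N\sum_aE\min(\tau(a),J)\geq\log_2N+c-\frac3N .
\end{equation}
Any $i$ tests single out at most $2^i$ points. So for $N>T$, and for any tests, the left side of (\ref{eq:trunc}) is at least
\[
\sum_{i=0}^{j+4}(1-2^i/T)\geq j+4 .
\]
Since $\ln y\geq1-1/y$ and $c+1/\ln2<4$, both lower bounds are at least
\[
\Phi(N)=j+c+\frac{1-2^j/N}{\ln2}-\frac3N .
\]

Consider the array formed by $f_1,\ldots,f_n$, with $n-K\to\infty$. Take the receiver's view, and let $N=|L_{m_0}|$. The load is $2^j$, so the mean of $1/N$ is at most $2^{-j}$. Hence the mean of $\Phi(N)$ is at least $j+c-3\cdot2^{-j}$.

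On $N\leq T$, the density of the receiver's view is at most $32$. There the exceptional event of Theorem~\ref{th:local} has probability $o(1)$. Therefore, uniformly over codes,
\[
\sum_{m=m_0}^{m_0+J-1}u(n,m)\geq j+c-3\cdot2^{-j}-o(1).
\]
By the local limit theorem for sums of geometric variables, the laws of $T_{m_0},\ldots,T_{m_0+J}$ are within $o(1)$ of each other. We may thus use $n=T_{m_0+J}$ in (\ref{eq:mix}) for every $m$ in the sum, and the same bound holds for the sum of $\Pr\{Y_K>m\}$.

For $m<m_0$, (\ref{eq:palm}) gives $\Pr\{Y_K>m\}\geq1-2^{m-K}$. Adding all terms,
\[
E[Y_K]\geq K+c-4\cdot2^{-j}-o(1),
\]
and $j$ is arbitrary.

For a linear code, the list is an affine space with $N=2^d$ points, and every test is an affine function on it. In a linear law at distance less than $1/2$ from the law of such a test, more than half of the subgroup consists of affine functions. Hence all of it does. Either this subgroup fails to separate some pair of points, or it is the group of all affine functions. The mean of $\tau$ is infinite in the first case. In the second it equals
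\[
\sum_{i=1}^d(1-2^{-i})^{-1}\geq\log_2N+c_{\rm lin}-\frac2N .
\]
The argument above therefore applies with $c=c_{\rm lin}$.
\end{IEEEproof}

Table~\ref{tab:values} collects the limiting values.

\begin{table}[htbp]
\caption{Limit of $\Pr\{Y_K\leq K+j\}$ as $K\to\infty$.}
\label{tab:values}
\centering
\begin{tabular}{l|ccccc}
$j$ & $-1$ & $0$ & $1$ & $2$ & $3$\\ \hline
Random linear & $0$ & $0.289$ & $0.578$ & $0.770$ & $0.880$\\
Fully random & $0.135$ & $0.368$ & $0.607$ & $0.779$ & $0.882$\\
Best possible & $0.184$ & $0.368$ & $0.607$ & $0.779$ & $0.882$
\end{tabular}
\end{table}

\subsubsection*{Observations}
\begin{itemize}
\item None of the limits depends on $q$. The condition $q<1$ is needed, since uncoded transmission has no overhead on a perfect link.
\item Local linearity does not mean that the code is linear. For fully random coding the labels on a list are affinely independent, while for random linear coding they fill an affine space.
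\item The bound $1/e$ at $j=0$ is special to the binary alphabet. Random linear coding over $\F_3$ already achieves $\prod_{i\geq1}(1-3^{-i})\approx0.560$.
\end{itemize}

\section{Consequences/Implications}
\label{sec:sum}
For one-bit packets and large bulks, the loss of capacity noted in \cite{RBY} cannot be removed by a better code. By (\ref{eq:sat}) and Theorem~\ref{th:mean}, the highest saturation point satisfies
\[
\frac{qK}{K+1.333}\leq\lambda^*\leq\frac{qK}{K+1.326}
\]
for all large $K$. Among linear codes it is $qK/(K+c_{\rm lin}+o(1))$, so the coding used in \cite{RBY} is asymptotically the best linear choice. Nonlinear coding recovers about one sixth of its overhead, and the rest is forced by the alphabet.

Three questions remain open.
\begin{itemize}
\item We expect the least mean overhead to tend to $c_{\rm rand}$. Theorem~\ref{th:mean} leaves a gap of less than $0.007$ packets.
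\item Corollary~\ref{cor:cube} does not settle the conjecture of \cite{AAG} for denser sets, because Theorem~\ref{th:local} assumes a bounded load. In the coding problem this assumption holds automatically.
\item Lemma~\ref{lem:pair} uses the two outcomes of a binary test. The best nonlinear coding for longer packets would require a structure theorem for larger alphabets.
\end{itemize}

\end{document}
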